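\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\ext}{\textsc{Ext-TSP}\xspace}

\title{A Treewidth Dichotomy for the Extended TSP Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \ext problem asks for an ordering $d$ of the vertices of a weighted graph that maximizes $\sum_{uv\in E} f(|d(u)-d(v)|)\,w(uv)$, where the discount function $f$ is non-increasing and is positive exactly on $\{1,\dots,k\}$. Mestre, Pupyrev and Umboh solved it on trees in $n^{O(k)}$ time and asked whether $g(k,t)\,n^{O(k)}$ time suffices on graphs of treewidth $t$.

We show that it does not, unless $\mathrm P=\mathrm{NP}$, and we determine the complexity for every fixed rational $f$ and every fixed $t$. With weights written in binary, \ext is NP-hard if $k\ge3$ and $t\ge2$, and it is solvable in polynomial time otherwise.

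When the weights are small, the shape of $f$ matters. If $f(1)=\dots=f(k)$ and $k\ge 3$, the problem is NP-hard even on unweighted graphs of treewidth two. For every fixed $f$ with $f(1)>\dots>f(k)$, such as the linear discount that arises in code layout, it can be solved with $(2tW)^{O(t)}\,n$ arithmetic operations, where $W$ is the ratio of the largest weight to the smallest.
\end{abstract}

\section{Introduction}

A binary optimizer can speed up a program by placing its basic blocks so that frequent jumps are short. Newell and Pupyrev~\cite{NP} modelled this task as the Extended TSP problem (\ext). Mestre, Pupyrev and Umboh~\cite{MPU} began its theoretical study, and we use their formulation. The vertices of a weighted graph are to be arranged in a line. An edge whose ends are $i$ positions apart earns $f(i)$ times its weight, and it earns nothing once $i$ exceeds a window $k$.

The problem is APX-hard on general graphs~\cite{MPU}. However, control flow graphs of structured programs have bounded treewidth~\cite{Thorup}, so it is natural to look for exact algorithms on that class. For fixed $k$, the paper~\cite{MPU} gives an exact polynomial time algorithm for trees and an approximation scheme for bounded treewidth. It asks whether treewidth $t$ allows an exact algorithm running in $g(k,t)\,n^{O(k)}$ time.

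\subsection{Our results}

We answer this question in the negative, assuming $\mathrm P\ne\mathrm{NP}$. More generally, we classify the problem for every fixed rational discount function and every fixed bound $t$ on the treewidth, with weights written in binary.

\begin{center}
\begin{tabular}{c|cc}
 & $k\le2$ & $k\ge3$\\ \hline
$t=1$ & polynomial~\cite{MPU} & polynomial~\cite{MPU}\\
$t\ge2$ & polynomial (Theorem~\ref{thm:two}) & NP-hard (Theorem~\ref{thm:hard})
\end{tabular}
\end{center}

The general reduction uses exponentially large weights, and whether these are needed depends on $f$. If $f$ is constant on its window, no weights are needed at all (Theorem~\ref{thm:flat}). Equivalently, for every fixed $k\ge3$ it is NP-hard to delete the fewest edges from a graph of treewidth two so that the rest has bandwidth at most $k$.

If $f$ is fixed and strictly decreasing on its window, then $(2tW)^{O(t)}n$ operations suffice, where $W$ is the ratio of the extreme weights (Theorem~\ref{thm:strict}). On bounded treewidth this is polynomial for polynomially bounded $W$ and linear for bounded $W$. The theorem covers the linear discount singled out in~\cite{MPU}, for which it shows fixed-parameter tractability in $k+t+W$.

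All four results concern parts of the graph that run side by side in the ordering without being adjacent in the graph. Such parts compete for positions, and a tree decomposition does not record this competition. Our reductions force two long paths to run side by side, and let each carry one half of a planar graph. Our algorithms rest on the converse facts. For $k=2$, such parts can interleave only in a simple pattern. For strictly decreasing $f$, they can interleave over a long distance only if the weights grow exponentially along the way.

\subsection{Related work}

For a discount that is constant on its window, \ext asks for a heaviest subgraph of bandwidth at most $k$. Saxe~\cite{Saxe} showed that one can decide in $n^{O(k)}$ time whether a whole graph has bandwidth at most $k$. On trees, \textsc{Bandwidth} is NP-hard~\cite{Monien} and W[1]-hard with parameter $k$~\cite{DL}. These reductions need $k$ to grow. They also force paths to run in parallel, and we borrow that idea. The lower bound for trees in~\cite{MPU} is derived from~\cite{DL} and assumes the ETH, whose refutation has recently been announced (see~\cite{SH}). We do not use that hypothesis.

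One can also view \ext as a common subgraph problem for the input graph and the $k$th power of a path. Subgraph isomorphism is polynomial for connected patterns of bounded degree in hosts of bounded treewidth~\cite{MT}. In contrast, Akutsu and Tamura~\cite{AT} proved hardness of maximum common connected subgraph problems for bounded degree and treewidth. Their reduction designs both graphs, whereas here one of them is prescribed. A cyclic relative of \ext, the multi-stripe TSP, was studied on structured inputs by \c{C}ela, Deineko and Woeginger~\cite{CDW}.

\section{Problem definition and hardness}

A \emph{discount function} is a non-increasing function $f:\{1,2,\dots\}\to\mathbb Q_{\ge0}$ with finite support and $f(1)=1$. Its \emph{window} $k$ is the largest $i$ with $f(i)>0$. We call $f$ \emph{flat} if $f(k)=1$, and \emph{strictly decreasing} if $f(1)>\dots>f(k)$.

Let $G=(V,E)$ be an undirected graph with $n$ vertices and positive edge weights $w$. A \emph{layout} is an injective map $d:V\to\mathbb Z$. The \emph{stretch} of an edge $uv$ is $|d(u)-d(v)|$, and the edge is \emph{realized} if its stretch is at most $k$. The goal of \ext is to maximize the \emph{value}
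\[
\sum_{uv\in E}f(|d(u)-d(v)|)\,w(uv).
\]
Closing up empty positions never decreases the value, so allowing them does not change the optimum.

\begin{theorem}\label{thm:hard}
For every fixed discount function with window $k\ge3$, \ext is NP-hard on graphs of treewidth at most two with integer weights written in binary.
\end{theorem}

\begin{theorem}\label{thm:flat}
For the flat discount function with any fixed window $k\ge3$, \ext is NP-hard on graphs of treewidth at most two with unit weights.
\end{theorem}

Two pairs of points on a line \emph{cross} if they can be written as $\{p,q\}$ and $\{p',q'\}$ with $p<p'<q<q'$. A path with non-crossing chords is outerplanar, so it has treewidth at most two. This bound is preserved by subdividing edges and by gluing two graphs at a single vertex.

Every planar graph has a plane drawing, computable in polynomial time, in which the vertices lie on a horizontal line and each edge crosses the line at most once~\cite{KW}. We regard the crossing points as new vertices, called \emph{turns}. The result is a \emph{two-page drawing}: each edge is an upper or a lower arc, each turn has one arc of each kind, and arcs of the same kind do not cross. Arcs of one kind with a common end can be given distinct ends near that point without creating crossings. We call the resulting left-to-right order their \emph{fan order}.

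\subsection{The anchor}

All our instances contain a graph of constant size that fixes $k$ vertices in a known order. The \emph{anchor} has a vertex $z_{-1}$, a set $C'$ of $k$ vertices and, for $j=0,\dots,k-1$, vertices $y_j^1,\dots,y_j^j$ and a set $C_j$ of $k-j$ vertices. One vertex of $C_j$ is named $z_j$. The edges come in an ordered list of classes. The first class joins $z_{-1}$ to all of $C'\cup C_0$. Then, for $j=1,\dots,k-1$ in turn, we have
\begin{itemize}
\item the single edge $y_{j-1}^\lambda y_j^\lambda$, as one class for each $\lambda=1,\dots,j-1$;
\item the class joining $y_j^j$ to all of $C_{j-1}$;
\item the class joining $z_{j-1}$ to all of $C_j$.
\end{itemize}
Every block of the anchor is an edge or some $K_{2,s}$, so its treewidth is at most two.

The \emph{standard layout} puts $C'$ on $-k,\dots,-1$, the vertex $z_{-1}$ on $0$, the vertex $y_j^\lambda$ on $jk+\lambda$, and $C_j$ on $jk+j+1,\dots,jk+k$ with $z_j$ last. It realizes every edge. The \emph{score} of a class in a layout is the sum of $f$ over the stretches of its edges.

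\begin{lemma}\label{lem:anchor}
Suppose the sequence of scores of a layout is lexicographically at least that of the standard layout. Then the two sequences are equal. Up to translation and reflection, the two layouts differ on the anchor only by permutations inside the sets $C',C_0,\dots,C_{k-1}$.
\end{lemma}

\begin{proof}
Put $z_{-1}$ at $0$. The first score is at most $2(f(1)+\dots+f(k))$, and equality forces $C'\cup C_0$ to fill $\pm1,\dots,\pm k$. Reflect so that $y_1^1$ lies to the right.

Take the remaining classes in order. When we reach a class, the vertices of the earlier classes fill the same interval as in the standard layout. The class is a star with some number $s$ of edges, each joining a vertex in that interval to a vertex outside it. The stretches of its realized edges are distinct. For the three kinds of classes they are at least $k$, $j$ and $j+1$ respectively, which is $k-s+1$ in each case. So the score is at most $f(k-s+1)+\dots+f(k)$, the standard score. As $f(k)>0$, equality requires the stretches to be exactly $k-s+1,\dots,k$. This puts the new vertices on the next free positions. For the star at $y_1^1$, it also puts $C_0$ on $1,\dots,k$.
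\end{proof}

The last $k$ vertices of the standard layout are the \emph{outlets} $o_1,\dots,o_k$. Since $|C_{k-1}|=1$, the lemma fixes their order. They will be the only anchor vertices with neighbors outside the anchor. From now on we translate so that $o_\lambda$ is at position $\lambda$. No realized edge can join a positive position to a position left of the anchor.

\subsection{Arbitrary discount functions}

A \emph{two-page instance} is a graph $J$ whose vertex set is some $Q\subseteq\{1,\dots,m\}$. Its edges are all pairs of consecutive integers in $Q$, together with a matching of upper and lower \emph{arcs}. We require that
\begin{enumerate}
\item arcs of the same kind do not cross;
\item the ends of an arc differ by at least $5$;
\item if $j$ is an end of a lower arc, then $j-1\notin Q$.
\end{enumerate}
We call the ends of lower arcs \emph{low}, and write $\alpha$ for the independence number.

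\begin{lemma}\label{lem:twopage}
Computing $\alpha(J)$ for a two-page instance, with $m$ in unary, is NP-hard.
\end{lemma}

\begin{proof}
Computing $\alpha(K)$ is NP-hard for planar graphs $K$~\cite{GJS}, and we may assume that $K$ has no isolated vertices. Take a two-page drawing of $K$. For each lower arc at an original vertex $v$, create a turn just to the right of $v$, move the end of the arc there (respecting fan order), and join the turn to $v$ by an upper arc. Now original vertices meet only upper arcs.

Replace each turn by two consecutive integers, the first carrying the lower arc and the second the upper arc. Replace each original vertex of degree $s$ by $2s-1$ consecutive integers, of which the first, third, and so on carry its arcs in fan order. Leave four unused integers between groups. This gives a two-page instance $J$.

Suppose a vertex of degree two has non-adjacent neighbors. Deleting it and identifying the neighbors lowers $\alpha$ by exactly one. Repeating this operation, first at the turns and then inside the other groups, transforms $J$ into $K$. Hence $\alpha(J)=\alpha(K)+(|Q|-|V(K)|)/2$.
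\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given $J$, we build a weighted graph $G=(V,E)$ whose optimum is $c+\alpha(J)$ for an easily computed number $c$. The graph contains the anchor and a \emph{token} vertex $x_j$ for each $j\in Q$. The two ends of an arc share one token: $x_j=x_{j'}$ if $jj'$ is an arc.

Let $\varphi=f(k)$, let $D$ be a common denominator of the values of $f$, and let $M=5kD^2|E|$. The weights outside the anchor are given below. Inside the anchor, the edges of each class get a common weight exceeding $D$ times the total weight of the later classes and the non-anchor edges. Scores are multiples of $1/D$, so Lemma~\ref{lem:anchor} applies to every optimal layout. We therefore consider only layouts that are standard on the anchor. All weights will be rationals of polynomial bit length, and can be scaled to integers.

\medskip\noindent\textbf{Case 1: $f(k-1)>f(k)$.}
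Let $h=k-1\ge2$ and $N=h(m+3)$. Take vertices $v_1,\dots,v_N$, where $v_1,\dots,v_h$ are the outlets $o_2,\dots,o_k$. For $1\le i\le N-h$, add the edge $e_i=v_iv_{i+h}$ with weight $w_i=M^{N-i}$. For $j\in Q$, let $u(j)=hj+1$ if $j$ is low, and $u(j)=hj$ otherwise. Add the \emph{token edge} $v_{u(j)}x_j$ with weight
\[
\frac1\varphi\Big(1+(f(h)-\varphi)\sum_{i=u(j)+1}^{u(j)+h}w_i\Big).
\]
The edges $e_i$ form $h$ disjoint paths. The upper arcs become subdivided non-crossing chords of one of them, and the lower arcs of another. So $G$ has treewidth at most two. For $j<j'$ in $Q$, we have $1\le u(j')-u(j)\le h$ if $j'=j+1$, and $u(j')-u(j)>h$ otherwise.

For an independent set $I$ of $J$, define a layout $d_I$ as follows. List $v_1,\dots,v_N$ consecutively, insert $x_j$ just after $v_{u(j)+h}$ for each $j\in I$, and put the other tokens far away. Then $e_i$ has stretch $k$ if $u(j)<i\le u(j)+h$ for some $j\in I$, and stretch $h$ otherwise. The token edge of each $j\in I$ has stretch $k$. No other token edge is realized, because the ends of an arc differ by at least $5$. So $d_I$ has value $c+|I|$, where $c$ is the value of the anchor plus $f(h)\sum_iw_i$.

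\begin{claim}
Let $d$ be an optimal layout. For each $i=1,\dots,N-h+1$, there is an independent set $I\subseteq\{j:u(j)<i\}$ with two properties. First, $d$ agrees with $d_I$ on $v_1,\dots,v_{i+h-1}$ and on the tokens of $I$. Second, if $u(j)<i$ and $d$ realizes the token edge of $j$, then $j\in I$.
\end{claim}

For $i=1$, take $I=\emptyset$. Assume the claim for some $i\le N-h$. The anchor and the vertices named in the claim fill an interval, ending at some position $p$. The layout $d_I$ puts $v_{i+h}$ at $p+1$, which gives $e_i$ stretch $h$ or $k$. As $f(h)>f(k)>f(k+1)$, any other position for $v_{i+h}$ loses at least $w_i/D$ on $e_i$.

The layout $d$ can do better than $d_I$ only on edges $e_{i'}$ with $i'>i$ and on token edges with $u(j)\ge i$. Each of these weighs at most $kDw_i/M$, so together they weigh less than $w_i/D$. Hence $d(v_{i+h})=p+1$.

We keep $I$ unless $i=u(j)$ for some $j$ whose token edge is realized by $d$. In that event no arc joins $j$ to $I$, since the shared token would be out of reach. So $d(x_j)\ge p+2$. This forces $d(x_j)=p+2$ and forces $e_i$ to have stretch $h$, which implies $j-1\notin I$. Thus $I\cup\{j\}$ is independent and satisfies the claim for $i+1$.

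The claim for $i=N-h+1$ shows that the optimum is $c+\alpha(J)$.

\medskip\noindent\textbf{Case 2: $f(k-1)=f(k)$.}
Call position $ik+\lambda$, for $1\le\lambda\le k$, \emph{lane} $\lambda$ of \emph{row} $i$. The outlets fill row $0$. Let $q=3$ if $f(k-2)=\varphi$, and $q=2$ otherwise. Lanes $1,\dots,q$ are \emph{loose}. An edge between loose lanes of consecutive rows has discount $\varphi$ or $0$.

Let $N=2m$. For $\lambda=2,\dots,k$, take a path $v_0^\lambda,\dots,v_N^\lambda$ with $v_0^\lambda=o_\lambda$, called a \emph{strand}. Write $b_i=v_i^2$ and $a_i=v_i^3$. Row $2j-1$ is a \emph{link row} if $j-1,j\in Q$, and a \emph{relay row} if $j$ is low. No row is both.

Lane $1$ will be filled with \emph{tiles}. A tile \emph{covers} an interval of rows in $\{1,\dots,N\}$. It is a path with one vertex for each of these rows, whose edges we call \emph{inner}, together with a \emph{root edge} at its first vertex. The graph contains the following tiles.
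\begin{itemize}
\item For each relay row $i$, a new vertex $p_i$ covering row $i$, with a root edge to $a_{i-1}$.
\item For each $j\in Q$, the token $x_j$ covering row $2j$. Its root edge goes to $p_{2j-1}$ if $j$ is low, and to $b_{2j-1}$ otherwise.
\item For each interval $[i,i']$ of at most three rows that contains no relay row and is not a single link row, a path of new vertices covering it, with a root edge to $b_{i-1}$.
\end{itemize}
Again the arcs give subdivided non-crossing chords of two different paths. All other tiles are pendant, so $G$ has treewidth at most two.

A \emph{tiling} is a set of tiles with disjoint paths that covers each of the rows $1,\dots,N$ once. The set of those $j$ whose token tile is in a tiling is independent: the ends of an arc share a token, and a link row cannot be covered alone. Every independent set arises in this way. Indeed, its token tiles and the relay tiles leave uncovered intervals, none of which is a single link row, and each of these can be tiled. Also, any tiling of rows $1,\dots,i$ extends to a full tiling, by starting a two-row tile at each link row reached and a non-token one-row tile at each other row reached.

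An edge \emph{enters} row $i$ if it is a strand edge or inner edge between rows $i-1$ and $i$, or the root edge of a tile starting in row $i$. We sort the edges entering row $i$ into classes, some possibly empty:
\begin{enumerate}
\item[(a)] the root edge of the relay tile;
\item[(b)] the strand edges of lanes $2,\dots,q$;
\item[(c)] the inner edges;
\item[(d)] the other root edges;
\item[(e)] the strand edge of lane $\lambda$, as one class for each $\lambda=q+1,\dots,k$.
\end{enumerate}
List all classes row by row in this order, and give them the \emph{nominal weights} $\dots,M^3,M^2,M$. Let $s_i$ and $r_i$ be the nominal weights of (c) and (d) in row $i$. Every edge gets its nominal weight, except in (d). There the root edge of a tile covering $[i,i']$ gets weight
\[
(r_i+\dots+r_{i'})+\frac{1-\varphi}{\varphi}\,(s_{i+1}+\dots+s_{i'}),
\]
plus $1/\varphi$ if it is a token tile. This lies between $r_i$ and $2r_i$. By the choice of $M$,
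\begin{equation}\label{eq:dom}
\text{the edges after a class of nominal weight $\nu$ weigh less than $\nu/D$ in total.}
\end{equation}

For a tiling $T$, the layout $d_T$ puts $v_i^\lambda$ in lane $\lambda$ of row $i$, and the vertex of $T$ covering row $i$ in lane $1$. The remaining vertices go far away, with each unused path on consecutive positions. The root edges of unused tiles are not realized. Using a non-relay tile that covers $[i,i']$ earns $\varphi(r_i+\dots+r_{i'})$ more than leaving it unused, plus $1$ for a token tile. So the value of $d_T$ is $c$ plus the number of token tiles in $T$, where $c$ does not depend on $T$.

Say that a layout $d$ \emph{follows $T$ through row $i$} if it has the same vertices as $d_T$ in rows $1,\dots,i$, in the same positions up to permuting the loose lanes within each row. In that case no edge entering these rows earns more in $d$ than in $d_T$. For strand edges and edges of used tiles, this follows from the choice of $q$. (If $q=2$, a relay edge has stretch at least $k-2$, its stretch in $d_T$.) Inner edges of unused tiles earn their full weight in $d_T$. The root edge of an unused tile starting in row $i'\le i$ is not realized in $d$, since one end is in row $i'-1$ and the other is not in rows $i'-2,\dots,i'$. So the next claim, for $i=N$, shows that the optimum is $c+\alpha(J)$.

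\begin{claim}
For each $i=0,\dots,N$, an optimal layout $d$ follows some tiling through row $i$.
\end{claim}

The case $i=0$ is trivial. Suppose $d$ follows $T$ through row $i-1$. We go through the classes of row $i$, maintaining that no earlier edge earns more in $d$ than in $d_T$. By optimality and~\eqref{eq:dom}, $d$ cannot fall short of $d_T$ by $\nu/D$ or more on the current class of nominal weight $\nu$. Note that if a vertex not yet placed has a realized edge to a loose lane of row $i-1$, then it lies in a loose lane of row $i$.

(a) In a relay row, the root edge of $p_i$ must have discount $f(k-2)$, the largest possible. This puts $p_i$ in a loose lane of row $i$; if $q=2$, it is lane $1$.

(b) Each of these edges has discount at most $\varphi$, so all must be realized. Thus $v_i^2,\dots,v_i^q$ take all but one of the loose positions of row $i$. Call the remaining one the \emph{slot}.

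(c) None of these edges earns more in $d$ than in $d_T$, so all earn the same. In particular, if a tile of $T$ covers rows $i-1$ and $i$, its next vertex takes the slot.

(d) Each of these edges has one end in a loose lane of row $i-1$. It is realized only if its other end is in the slot, since a token placed earlier is out of reach. If the slot was taken in (a) or (c), neither layout realizes any of them. Otherwise $d_T$ earns at least $r_i/D$ here, so $d$ realizes exactly one of them. We keep the tiles of $T$ that cover rows $1,\dots,i-1$, add the tile of this edge, and extend to a tiling, which becomes the new $T$. This does not change what $d_T$ earns on earlier classes.

(e) The loose lanes are now full. For $\lambda=q+1,\dots,k$ in turn, the strand edge must be realized, which forces $v_i^\lambda$ into lane $\lambda$ of row $i$.

So $d$ follows $T$ through row $i$. This proves the claim and the theorem.
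\end{proof}

\subsection{Unweighted graphs}

With unit weights we cannot protect the strands by making them heavy. Instead we arrange that the whole budget of unrealized edges must be spent elsewhere.

A \emph{switch} of length $\ell\ge2k$ between two \emph{terminal} vertices is built as follows. Let $R=\ell+1$ and take a path $g_{-R},\dots,g_R$. Give each pair $g_{i-1},g_i$ its own $k-1$ new common neighbors, or only $k-2$ if $1\le i\le\ell$. This is the \emph{core}. It has $2Rk+1-\ell$ vertices and treewidth two, and each of its edges lies in a triangle. Join $g_0$ to each terminal by a path with $\ell$ internal vertices. The internal vertices of such a path form an \emph{arm}. After some edges are deleted, an arm \emph{hangs} from its terminal if its own edges and its edge to the terminal remain.

\begin{lemma}\label{lem:switch}
To reduce the bandwidth of a switch (including its terminals) to at most $k$, at least two edges must be deleted. If exactly two are deleted, some arm hangs from its terminal. The core together with one arm, without the terminal, has bandwidth at most $k$.
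\end{lemma}

\begin{proof}
In a graph of bandwidth at most $k$, a ball of radius $r$ has at most $2rk+1$ vertices. If we delete one edge outside the core, at least $2Rk+2$ vertices remain within distance $R$ of $g_0$. If we delete one edge of the core, all $2Rk+\ell+3$ vertices remain within distance $R+1$ of $g_0$. Both counts are too large.

Suppose two edges are deleted. If one of the two paths from $g_0$ to a terminal is intact, its arm hangs. Otherwise each path loses exactly one edge. As $g_0$ has degree $2k+1$, one of these edges is incident to $g_0$, and the arm on that side hangs.

For the last statement, put $g_i$ at $ik$, the $j$th vertex of the arm (counted from $g_0$) at $(j-1)k+1$, and the common neighbors of $g_{i-1},g_i$ on the free positions between them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
We reduce from exact cover by triples, which is NP-hard even when every element lies in exactly three triples~\cite{Gonzalez}.

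\medskip\noindent\textbf{An orientation problem.}
We first build a graph $K$ with edge lengths and vertex capacities. An orientation is \emph{exact} if the total length of the edges directed into each vertex equals its capacity.

Let $\Lambda=2k$, number the elements $1,2,\dots$, and set $\ell_e=\Lambda e$ for each element $e$ and $\ell_S=\sum_{e\in S}\ell_e$ for each triple $S$. Take two copies of the incidence graph, in which the edges at $e$ have length $\ell_e$. Join the two copies of each $S$ by a \emph{long edge} of length $\ell_S$, and give both copies capacity $\ell_S$. The first copy of $e$ has capacity $\ell_e$ and the second has capacity $2\ell_e$. The total length and the total capacity both equal $9\sum_e\ell_e$.

In an exact orientation, a copy of $S$ receives either its long edge alone or its three other edges. So the triples whose first copy receives the long edge form an exact cover. Conversely, every exact cover gives an exact orientation in this way.

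Draw the two copies as mirror images with straight edges, so that no long edge is crossed and only two edges meet at any crossing. Crossing edges belong to different elements, so they have lengths $x\ne y$. Replace each crossing by a vertex of capacity $x+y$, where the pieces of an edge keep its length. This vertex must receive one piece of each length, so both directions pass through it. (A similar use of distinct lengths appears in~\cite{GT}.) Now take a two-page drawing of the resulting planar graph, and give a turn on an edge of length $x$ the capacity $x$. Call the final graph $K$. It has an exact orientation if and only if an exact cover exists, and its total length still equals its total capacity.

\medskip\noindent\textbf{The instance.}
Let $\ell^*$ be the largest edge length. Starting from $0$ on the real line, lay down one segment for each vertex of $K$, in the order of the drawing, whose length is the capacity of the vertex. Call these segments \emph{stations}. Before, between and after the stations put \emph{walls} of length $2\Lambda$. Finish with two segments of length $\ell^*$, and let $[0,N]$ be the union of all segments.

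Each end of an edge of $K$ gets a \emph{point} in the station of that end. Consider first a vertex that is not a copy of a triple. There are fixed numbers $x>0$ and $y\ge0$ such that, in every exact orientation, it receives an edge of length $x$ and, if $y>0$, one more of length $y$. All its edges get the point at distance $x$ from the left end of the station.

For a copy of a triple, list its four edges in an order consistent with the upper and lower fan orders. Let the three that are not long have lengths $x,y,z$ in this order. They get the left end, the point at distance $x$ from the left end, and the right end, respectively. The long edge gets the left end if it precedes the second of these edges, and the right end otherwise.

All points are multiples of $\Lambda$, and arcs of the same kind still do not cross. In an exact orientation, each station can be partitioned into intervals, one for each edge it receives, so that each interval has the length of its edge and has an end at the point of that edge.

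The graph $G$ contains the anchor and, for $\lambda=2,\dots,k$, a strand $v_0^\lambda,\dots,v_{(N+1)k}^\lambda$ with $v_0^\lambda=o_\lambda$. Again let $b_i=v_i^2$ and $a_i=v_i^3$. We add the following.
\begin{itemize}
\item For each edge of $K$ with length $\ell$ and points $i,i'$, a switch of length $\ell$. Its terminals are $b_i,b_{i'}$ for an upper arc, and $a_i,a_{i'}$ for a lower arc.
\item For each wall with midpoint $i$, two paths of $\Lambda$ new vertices hanging from $b_i$.
\item Two \emph{final} paths of $\ell^*$ new vertices, one hanging from $a_{N-2\ell^*}$ and one from $b_{N-\ell^*}$.
\end{itemize}
Each switch is a subdivided chord of a strand with a core glued at one vertex, so $G$ has treewidth at most two. Its size is polynomial. We show that some layout realizes all but at most $2|E(K)|$ edges if and only if $K$ has an exact orientation.

\medskip\noindent\textbf{From an orientation to a layout.}
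In each switch, cut the arm at the head of the oriented edge from $g_0$, and cut the other arm from its terminal. By Lemma~\ref{lem:switch}, each core with its remaining arm can be laid out separately. The paths that now hang from the strands correspond to a partition of $[0,N]$ into intervals. Here a path of $\ell$ vertices hanging from $a_i$ or $b_i$ gets $[i,i+\ell]$ or $[i-\ell,i]$. Assign its vertices to the unit segments of its interval, moving away from $i$. Put the vertex assigned to $[r-1,r]$ at position $rk+1$, put $v_i^\lambda$ at $ik+\lambda$, and lay out the anchor in the standard way. Every edge that was not cut is realized.

\medskip\noindent\textbf{From a layout to an orientation.}
Let $d$ leave at most $2|E(K)|$ edges unrealized. The switches are edge-disjoint. By Lemma~\ref{lem:switch}, each loses exactly two edges and has a hanging arm, and all other edges are realized. Choose one hanging arm in each switch, and orient its edge of $K$ towards that side. The chosen arms, the wall paths and the final paths have $N$ vertices in total. Call these vertices \emph{guests}.

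By Lemma~\ref{lem:anchor} we may assume $d(o_\lambda)=\lambda$, and then all strand vertices and guests have positive positions. Each strand has more than $(N+1)k$ vertices, so it gets beyond position $(N+1)k$. It therefore meets every $k$ consecutive positions in $[1,(N+1)k]$. There are $k-1$ strands, so any two non-strand vertices in this range are at least $k$ apart.

Give the $j$th vertex of a path hanging from $a_i$ or $b_i$ the \emph{label} $i+j$. Its position is at most $(i+j)k+3$, and no label exceeds $N$. Say that the $r$th guest from the left has \emph{rank} $r$. As $o_1$ is at position $1$, the spacing forces the guest of rank $r$ into $[rk+1,rk+3]$. Since $k\ge3$, its label is at least $r$. The spacing also shows that adjacent guests on a path have consecutive ranks. So each path runs monotonically through an interval of ranks.

The guest of rank $N$ has label $N$, so it is the tip of the final path at $b_{N-\ell^*}$. That path takes the top $\ell^*$ ranks. Among the other guests, only the tip of the other final path has label at least $N-\ell^*$, so this tip has rank $N-\ell^*$. Walking back from the two tips along realized edges gives
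\[
ik+1\le d(a_i),\,d(b_i)\le ik+3\qquad\text{for all }i\le N-2\ell^*.
\]

Consider a chosen arm or a wall path, hanging from $a_i$ or $b_i$. By these bounds, its first vertex has rank $i-1$, $i$ or $i+1$. Let its ranks be $x+1,\dots,y$, and associate with it the interval $[x,y]$. All path sizes are multiples of $\Lambda$, so $x$ and $y$ are too, and so is $i$. As $\Lambda\ge6$, we get $i\in\{x,y\}$. Hence the two paths of each wall fill that wall, and the interval of each chosen arm lies inside its own station. So no vertex of $K$ receives more than its capacity. The total length equals the total capacity, so the orientation is exact.
\end{proof}

\section{Exact algorithms}

We give one dynamic program, and then bound the number of cases it must consider in two ways.

For a layout, let $H$ be the spanning subgraph of realized edges. The layout is \emph{spread} if every component of $H$ fills an interval and different components are more than $k$ apart. Closing up each component and moving the components apart never decreases the value. So some optimal layout is spread and uses only positions in $[1,(k+1)n]$.

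\subsection{A dynamic program}

Given a graph of treewidth $t\ge 1$, a tree decomposition of width $O(t)$ can be found in $2^{O(t)}n$ time~\cite{BDD}. We make it nice, with $O(tn)$ introduce, forget and join nodes, and with empty bags at the root and the leaves. For a node, let $X$ be its bag and let $F$ be the set of vertices outside $X$ that occur in bags below it.

A \emph{partial solution} consists of a set $S\subseteq F$, a layout of $X\cup S$, and a separate layout of $F\setminus S$. Its value is the sum of the values of the two layouts, omitting edges with both ends in $X$. Its \emph{trace} is the word indexed by $\mathbb Z$ that has the letter $v$ at the position of each $v\in X$, the letter $\bullet$ at the positions of $S$, and $\circ$ elsewhere.

A run of equal letters, other than vertex letters, is \emph{long} if its length is at least $k$. To \emph{resize} a word is to replace a finite long run by another long run of the same letter. Two words are \emph{equivalent} if they are related by resizings and a translation. Equivalence is tested by shortening all finite maximal long runs to length $k$.

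Transitions are described by \emph{schemes}. A scheme for a node is a word, containing each relevant vertex letter once, from which we derive a word for the node and a word for each child.
\begin{itemize}
\item \emph{Introduce $v$.} The scheme is the word of the node. The word of the child has $\circ$ in place of $v$.
\item \emph{Join.} The scheme uses two letters $\bullet_1,\bullet_2$ in place of $\bullet$. The word of child $i$ reads $\bullet_i$ as $\bullet$ and the other as $\circ$. The word of the node reads both as $\bullet$.
\item \emph{Forget $v$.} The scheme is the word of the child, and the word of the node has $\bullet$ in place of $v$. The scheme may be marked as \emph{closing} if the maximal block of non-$\circ$ letters around $v$ contains no other vertex letter and has $k$ letters $\circ$ on each side. Then the word of the node has this whole block replaced by $\circ$'s.
\end{itemize}
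The \emph{gain} of a forget scheme is the discounted weight of the edges from $v$ to the other vertex letters, with distances read from the scheme. Other schemes have gain zero. Resizing a scheme preserves its validity, its gain, and the equivalence classes of all the words derived from it.

A spread layout of $G$ \emph{induces} a partial solution at every node: let $S$ consist of the vertices of $F$ whose component in $H$ meets $X$. Since bags are separators, the resulting traces at a node and at its children are derived from one scheme. We call it the \emph{induced scheme}. At a node forgetting $v$, it is closing exactly when the component of $v$ misses the new bag.

\begin{lemma}\label{lem:dp}
Suppose each non-leaf node comes with a list of schemes. Suppose also that, for some optimal spread layout, each list contains the induced scheme up to equivalence. Then an optimal layout can be found with a number of operations per node that is polynomial in the size of the largest list, written out in full.
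\end{lemma}

\begin{proof}
Each node keeps a table indexed by equivalence classes of words, with missing entries equal to $-\infty$. At a leaf, the all-$\circ$ word has entry $0$. At any other node, each listed scheme offers to the class of the node's word the sum of its gain and the entries of the children's words. Each class keeps its best offer.

By induction, the entry of the induced trace is at least what the optimal spread layout earns on the edges with an end in $F$. So some entry at the root is at least the optimum.

Conversely, we show that every finite entry is attained by a partial solution whose trace lies in its class. Take the scheme that gave the entry, and take such partial solutions for the children. The maximal long $\bullet$-runs of a child's word correspond, in order, to those of its actual trace. Resize each of them in the scheme to its actual length. At a join this does not affect the $\bullet$-runs of the other child.

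Now each child's word differs from its actual trace only by a translation and in the lengths of long $\circ$-runs. No realized edge passes over $k$ empty positions, so we can move the vertices to match the word exactly without changing the value. We then carry out the scheme: we place $v$, or overlay the two layouts, or forget $v$. For a closing scheme we move the block of $v$ to the separate layout, which breaks no realized edge. The value of the result is the gain plus the values of the children.

At the root this yields a layout of $G$ whose value is at least the optimum. If each maximal $\bullet$-run is stored as a linked list of vertices, each step of this construction takes time polynomial in the length of its scheme.
\end{proof}

\subsection{Window at most two}

\begin{theorem}\label{thm:two}
If $k\le2$, then \ext can be solved with $n^{O(t)}$ arithmetic operations on graphs of treewidth $t$ with arbitrary positive weights.
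\end{theorem}

\begin{proof}
Fix an optimal spread layout in $[1,3n]$ and a node with bag $X$. Color the vertices of $F$ black and those outside $F\cup X$ white. No edge joins black to white. Removing $X$ from the components of $H$ that meet it leaves at most $2|X|$ intervals. Let $\Gamma$ be one of them.

Suppose $p<p'$ and the positions $p,p+1,p',p'+1$ of $\Gamma$ all have one color. A vertex of the other color between them would have a path in $H$ to $X$ that keeps its color until it reaches $X$. This path has steps of length at most two, so it cannot pass either pair, a contradiction. Hence each color has at most one maximal run of length two or more in $\Gamma$. Outside these runs the colors alternate. So the black positions of $\Gamma$ form at most four arithmetic progressions.

Thus, in every induced scheme, the positions of each of $\bullet,\bullet_1,\bullet_2$ form a union of $O(t)$ arithmetic progressions in $[1,3n]$. We list all $n^{O(t)}$ such schemes and apply Lemma~\ref{lem:dp}.
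\end{proof}

Forests can be solved in $n^{O(k)}$ time by applying the tree algorithm of~\cite{MPU} to each component. Together with Theorems~\ref{thm:hard} and~\ref{thm:two}, this completes the classification.

\subsection{Strictly decreasing discount functions}

Let $k\ge2$, and suppose that $\delta=\min_{1\le i<k}\big(f(i)-f(i+1)\big)$ is positive. Scale the weights to lie in $[1,W]$. We show that neighbors in an optimal layout are then connected within a short interval.

\begin{lemma}\label{lem:local}
There is an integer $L=O\big(\frac k\delta\log\frac{kW}\delta\big)$ with the following property. If $u$ and $v$ occupy positions $p$ and $p+1$ of an optimal spread layout, then $H$ has a path from $u$ to $v$ inside $\Omega=[p-L,p+L]$.
\end{lemma}

\begin{proof}
Let $\rho$ be the least integer with $(1+\delta)^\rho>2k^2W/\delta$, and let $L=(4\rho+7)k$. Color a vertex in $\Omega$ red if it can be reached from $u$ by a path of $H$ inside $\Omega$, and blue otherwise. No edge of $H$ joins red to blue. Suppose that $v$ is blue.

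The layout is spread, so $H$ has a path from $u$ to $v$, and this path must leave $\Omega$. It is red until it first leaves, and blue after it last returns. If these two events happen on opposite sides, then in between the path crosses all of $\Omega$ in a single color. In either case, on one side of $p$ both a red path and a blue path run from the center of $\Omega$ to its $k$ outermost positions. So there is an interval $\Gamma\subseteq\Omega$ of $L$ positions in which every $k$ consecutive positions contain a red and a blue vertex of the component of $u$.

Split $\Gamma$ into $4\rho+7$ blocks of length $k$. The component of $u$ fills an interval, so each block contains two consecutive vertices of different colors. Place a \emph{cut} between two such vertices in each even-numbered block, and number the cuts $-\rho-1,\dots,\rho+1$. No edge of $H$ crosses two cuts. Let $\omega_i$ be the total weight of the edges of $H$ that cross cut $i$. The component is connected, so $1\le\omega_i\le k^2W$. An edge of $H$ that crosses a cut has both ends in $\Gamma$. Its ends have the same color, so it passes over a vertex of the other color.

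For $a<b$, remove the vertices between cuts $a$ and $b$. Lay out the red ones consecutively in their old order, far away, and do the same for the blue ones. We lose at most $\omega_a+\omega_b$ on the edges crossing these two cuts. No other edge of $H$ gets longer, and every edge of $H$ crossing an intermediate cut gets strictly shorter. By optimality,
\[
\delta\sum_{a<i<b}\omega_i\le\omega_a+\omega_b .
\]
Let $\sigma_r=\sum_{|i|\le r}\omega_i$. Taking $b=-a=r+1$ gives $\sigma_{r+1}\ge(1+\delta)\sigma_r$, so $\sigma_\rho\ge(1+\delta)^\rho$. Taking $b=-a=\rho+1$ gives $\delta\sigma_\rho\le2k^2W$. This contradicts the choice of $\rho$.
\end{proof}

\begin{theorem}\label{thm:strict}
Let $f$ be strictly decreasing with window $k\ge2$, and let $\delta$ be as above. On graphs of treewidth $t$ whose largest and smallest weights have ratio $W$, \ext can be solved with
\[
t^{O(t)}\,(kW/\delta)^{O(kt/\delta)}\;n
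\]
arithmetic operations. For every fixed strictly decreasing $f$, $(2tW)^{O(t)}n$ operations suffice.
\end{theorem}

\begin{proof}
Consider a scheme induced by an optimal spread layout. Let $X$ be the set of its vertex letters, so $|X|=O(t)$. Suppose the letters at $p$ and $p+1$ differ.

If one of these positions is empty in the layout, then the other is an end of a component that meets $X$. This happens at most $2|X|$ times. Otherwise both positions hold vertices of one component, and this component meets $X$. Since their letters differ, either one of them is in $X$ or they are separated by $X$ in $G$. By Lemma~\ref{lem:local}, some vertex of $X$ lies within distance $L$ of $p$.

So all changes of letter lie in $O(t)$ intervals of length $O(L)$. After shortening the long runs, the scheme is $\circ$ outside an interval of length $O(tL)$. Up to translation, there are $(tL)^{O(t)}\,3^{O(tL)}=t^{O(t)}2^{O(tL)}$ such schemes. We list them all at each of the $O(tn)$ nodes and apply Lemma~\ref{lem:dp}.

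For $k=1$, consecutive vertices of a spread layout are adjacent in $H$, so the same argument works with $L=1$.
\end{proof}

In our notation, the linear discount of~\cite{MPU} has $f(1)=1$ and $f(i)=1-i/(k+1)$ for $2\le i\le k$. Here $\delta\ge1/(k+1)$, so the problem is fixed-parameter tractable in $k+t+W$. For the flat discount, by contrast, it is W[1]-hard in $k$ already on unweighted trees~\cite{DL}.

\section{Conclusions and open problems}

For a fixed discount function and bounded treewidth, \ext becomes NP-hard as soon as $k\ge3$ and $t\ge2$. In this range it is strongly NP-hard for flat discounts, while strictly decreasing discounts admit a pseudo-polynomial algorithm. We leave three questions open.
\begin{enumerate}
\item Which of the remaining discount functions give strong NP-hardness on bounded treewidth?
\item Is the problem fixed-parameter tractable in $t$ when $k=2$, or when $f$ is fixed and strictly decreasing and $W$ is polynomially bounded?
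\item Is it polynomial on outerplanar graphs for every fixed $k$?
\end{enumerate}

\end{document}
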